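# On the Existence of Stochastic Causal Abstractions: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otsuka and Saigo (2022) showed that a simple test, causal homogeneity, decides whether given deterministic transformations yield an abstraction of a discrete causal model. We determine how far such a test can be extended to stochastic transformations. Suppose first that the transformations may deviate from the given deterministic ones with probability at most $\epsilon$, for a fixed rational $0<\epsilon<1/2$. Then existence is complete for the existential theory of the reals ($\exists\mathbb R$), already for a single arrow with a binary macro cause. Suppose instead that they may be any stochastic matrices of prescribed size and full row rank. Then the complexity depends on the causal graph, and we classify all graphs. The problem is solvable in polynomial time if there is no collider and every component is a Dynkin or Euclidean diagram. For every other graph it is $\exists\mathbb R$-complete.

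## 1. Introduction

A high-level description of a causal system is useful only if its variables obey causal laws of their own. Otsuka and Saigo (2022) express this requirement by commuting squares of stochastic matrices, and ask when a given low-level model has a high-level counterpart. They answer the question for deterministic transformations, which sort the values of each variable into cells. The condition is *causal homogeneity*: all values in one cell of a cause must give the same probability to each cell of its effect.

Their definition, however, also allows stochastic transformations. These arise whenever the macro variable is an imperfect reading of the micro variable, as when a blood test sometimes reports a borderline cholesterol level as high. For such transformations they pose existence as a matrix decomposition problem and give no general criterion.

In this paper we locate the limits of any efficient criterion. Our first result is a lower bound: allowing the deterministic transformations any fixed small probability of error turns the homogeneity test into an $\exists\mathbb R$-complete problem. Our main result concerns the search for an abstraction with prescribed numbers of values and no bound on the noise. Here efficient criteria do exist for some graphs, and we determine exactly which, assuming $\mathrm P\ne\exists\mathbb R$ (Table 1). The dividing line is the one between tame and wild quivers in representation theory.

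| Causal graph | Existence of a stochastic abstraction |
|---|---|
| A chain | polynomial time |
| One cause with four effects | polynomial time |
| One cause with five effects | $\exists\mathbb R$-complete |
| Chains of lengths 1, 2, 5 from a common cause | polynomial time |
| Chains of lengths 1, 2, 6 from a common cause | $\exists\mathbb R$-complete |
| Any graph with a collider | $\exists\mathbb R$-complete |

*Table 1: Some instances of Theorem 8.*

Section 2 fixes the definitions, and Section 3 treats nearly deterministic transformations. Section 4 gives a necessary and sufficient condition for a stochastic abstraction to exist, and Section 5 classifies the graphs on which it can be decided efficiently. Section 6 relates the results to earlier work, and Section 7 discusses their scope. The longer proofs are in the appendices.

## 2. Stochastic Abstraction of Causal Models

Let $G$ be a directed acyclic graph (DAG). A causal model on $G$ is a functor from its string diagram category to $\mathsf{Stoch}$ (Jacobs et al., 2019). Concretely, it assigns to each variable $v$ a nonempty finite set $X_v$ and a column-stochastic matrix
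$$f_v:\prod_{p\in \mathrm{PA}(v)}X_p\to X_v .$$
A *collider* is a variable with at least two parents.

**Definition 1 (stochastic abstraction).** Let $m=(m_v)$ with $1\le m_v\le |X_v|$. An *abstraction of size $m$* consists of a model $(X'_v,g_v)$ on $G$ with $|X'_v|=m_v$, and stochastic matrices $\alpha_v:X_v\to X'_v$ of rank $m_v$, such that
$$\alpha_v f_v=g_v\bigotimes_{p\in\mathrm{PA}(v)}\alpha_p\qquad\text{for all }v. \tag{1}$$

This is the decomposition problem of Otsuka and Saigo (2022, Section 6) with $\Phi$ the identity. Variables that are to be merged, like the two kinds of cholesterol in their example, can be replaced by their product beforehand. The rank condition extends their assumption that abstracting functions are surjective. Without it, transformations that ignore their input would solve (1) in every size.

As in their matrix formulation, commutativity is imposed on the mechanisms. Imposing it on the copiers as well would force every $\alpha_v$ to be deterministic (Fong, 2013, Section 5.1).

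Equation (1) has a direct interventional meaning when $G$ has no undirected cycle. The parents of each variable are then independent, so by induction $\alpha_v$ carries the micro marginal of $v$ to its macro marginal. The same holds after any intervention that replaces some mechanisms $f_v,g_v$ by distributions $\pi_v,\alpha_v\pi_v$.

**Definition 2 (nearly deterministic transformations).** Let $0\le\epsilon<1/2$. A stochastic matrix $\alpha:X\to X'$ is *$\epsilon$-deterministic over* a surjection $\tau:X\to X'$ if $\alpha(\tau(x)\mid x)\ge1-\epsilon$ for all $x$. It is *split* if for every $x'$ there is an $x$ with $\alpha(x'\mid x)=1$.

Either property implies full row rank, since it gives a strictly diagonally dominant submatrix of size $|X'|$. Splitness means that setting the macro variable to any value can be achieved by setting the micro variable.

In all decision problems below, the input matrices are rational and written out in full, and the unknown matrices are real. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP. An $\exists\mathbb R$-hard problem has no polynomial-time test unless $\mathrm P=\exists\mathbb R$, and no polynomial-time verifiable certificates unless $\mathrm{NP}=\exists\mathbb R$.

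## 3. Nearly Deterministic Transformations

Our lower bounds start from the search for a rank-one matrix in a linear space. Its hardness is known (Buss et al., 1999; Bläser et al., 2019), but we need a normalized form.

**Lemma 3.** Fix a rational $0<\epsilon<1/2$. Let $B$ be a space of real symmetric $k\times k$ matrices, given by a rational basis, on which the $(1,1)$ entry is not identically zero. It is $\exists\mathbb R$-hard to distinguish the following cases.

- *Yes:* $uu^T\in B$ for some $u\ge0$ with $u_1=1$ and $u_2+\dots+u_k\le\epsilon/3$.
- *No:* $B$ contains no matrix of rank one.

*Proof.* Solvability in $[1/2,2]^n$ of a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ is $\exists\mathbb R$-complete (Abrahamsen et al., 2018, Theorem 7). Replace these equations by $(x-t)t=0$, $(x+y-z)t=0$ and $xy=t^2$. For each variable $x$, add a variable $s_x$ and the equation $(x-t/2)(2t-x)=s_x^2$.

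If $t=0$, the last equations force all variables to vanish. So the new system has a nonzero real solution exactly when the original one is solvable. In that case it has a solution with $t=1$ and the other $2n$ coordinates in $[0,2]$.

Rescale those coordinates by $\epsilon/(12n)$, and call the resulting vector of variables $u$, with $u_1=t$. Each equation is a linear condition on $uu^T$. Let $B$ be the space of symmetric matrices satisfying these conditions. Every real symmetric matrix of rank one is $\pm uu^T$, so this is the required reduction. If the $(1,1)$ entry vanishes on $B$, we are in the No case and output the span of the $2\times2$ identity instead. ∎

The homogeneity theorem of Otsuka and Saigo (2022, Theorem 8) decides the following problem in polynomial time when $\epsilon=0$.

**Theorem 4.** Fix a rational $0<\epsilon<1/2$. Given a stochastic matrix $f:X\to Y$ and surjections $\tau_X:X\to X'$ and $\tau_Y:Y\to Y'$, it is $\exists\mathbb R$-complete to decide whether
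$$\alpha_Yf=g\alpha_X$$
holds for some stochastic $g$ and some $\alpha_X,\alpha_Y$ that are $\epsilon$-deterministic over $\tau_X,\tau_Y$. This remains true when $f$ is strictly positive and $|X'|=2$.

*Proof.* See Appendix A. ∎

In other words, it is easy to see whether a proposed partition works. Deciding whether a small rate of misclassification can make it work is as hard as solving arbitrary polynomial systems over the reals.

## 4. Existence Conditions for a Stochastic Abstraction

We now drop the bound on the noise. Regard functions on $X_v$ as row vectors, and write $\mathbf 1$ for the constant function $1$. For $h\in\mathbb R^{X_v}$, the product $hf_v$ is the conditional expectation of $h$ given the parents of $v$.

**Theorem 5.** Let $W_v\subseteq\mathbb R^{X_v}$ be subspaces. There is an abstraction in which each $\alpha_v$ has row space $W_v$ if and only if
$$\mathbf 1\in W_v\quad\text{and}\quad W_vf_v\subseteq\bigotimes_{p\in\mathrm{PA}(v)}W_p\qquad\text{for all }v. \tag{2}$$

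*Proof.* The rows of a stochastic matrix add up to $\mathbf 1$, so (1) implies (2).

For the converse, treat the variables in a topological order. Suppose that the parents of $v$ have been treated, and put $\beta=\bigotimes_p\alpha_p$. The rows of $\beta$ form a basis of $\bigotimes_pW_p$. Hence there is a unique linear map $\Lambda$ on $W_v$ with $hf_v=\Lambda(h)\beta$, and it satisfies $\Lambda(\mathbf 1)=\mathbf 1$.

Choose a basis $\mathbf 1,h_2,\dots,h_r$ of $W_v$, put $h_1=-(h_2+\dots+h_r)$, and let
$$a_i=\tfrac1r\mathbf 1+\eta h_i\qquad(1\le i\le r).$$
For small $\eta>0$, all $a_i$ and all $\Lambda(a_i)$ are positive. Both families add up to $\mathbf 1$, and the $a_i$ form a basis of $W_v$. Take them as the rows of $\alpha_v$ and $g_v$, respectively. ∎

When $W_v$ consists of the functions constant on the cells of a partition, (2) is causal homogeneity. In general, it says that the expectations of the retained quantities can be expressed through the retained quantities of the parents.

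Suppose that $G$ has no collider. Its skeleton is then a forest, because every undirected cycle in a DAG contains a collider. Let $Q$ be $G$ with its arrows reversed. A *representation* $M$ of the directed graph, or *quiver*, $Q$ assigns a vector space $M_v$ to each vertex and a linear map to each arrow. A *subrepresentation* is a family of subspaces preserved by these maps. Its *dimension vector* lists their dimensions.

A causal model gives the representation with $M_v=\mathbb R^{X_v}/\mathbb R\mathbf 1$ and maps $h\mapsto hf_v$. Passing to the quotient by constants in (2) gives the following.

**Corollary 6.** A model on a collider-free DAG has an abstraction of size $m$ if and only if $M$ has a real subrepresentation with dimension vector $(m_v-1)$.

For a single arrow $f:X\to Y$, the map $M_Y\to M_X$ has a kernel of dimension $|Y|-\operatorname{rank}f$. So an abstraction exists exactly when
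$$m_Y-m_X\le|Y|-\operatorname{rank}f .$$

Forks are more delicate. Consider a five-valued cause with four three-valued effects. Let the four maps be the inclusions into $\mathbb R^2\oplus\mathbb R^2$ of the planes
$$\{(a,0)\},\qquad\{(0,a)\},\qquad\{(a,a)\},\qquad\{(a,Aa)\},$$
where $A$ is a $2\times2$ matrix. Up to scaling of the maps, every representation comes from a model (Appendix C.1).

To reduce the cause to three values and each effect to two, we need a plane meeting all four planes nontrivially. The first three force it to be $\ell\oplus\ell$ for a line $\ell$, and the fourth forces $A\ell\subseteq\ell$. Thus the abstraction exists exactly when $A$ has a real eigenvalue. The difference between real and complex solutions is part of the problem.

## 5. Classification of Causal Graphs

For a fixed DAG $G$, let $\mathrm{Abs}(G)$ be the problem of deciding whether a given model on $G$ has an abstraction of a given size $m$.

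The *Euclidean trees* are the following:

- $\tilde D_n$: a path, possibly a single vertex, with two extra leaves attached at each end;
- $\tilde E_6,\tilde E_7,\tilde E_8$: three paths from a common vertex, of lengths $(2,2,2)$, $(1,3,3)$ and $(1,2,5)$, respectively.

Their proper subtrees are the *Dynkin trees* $A_n,D_n,E_6,E_7,E_8$.

**Definition 7 (tame DAG).** A DAG is *tame* if it has no collider and each component of its skeleton is a Dynkin or Euclidean tree.

**Theorem 8.** Let $G$ be a DAG.

(a) If $G$ is tame, $\mathrm{Abs}(G)$ is decidable in deterministic polynomial time.

(b) Otherwise, $\mathrm{Abs}(G)$ is $\exists\mathbb R$-complete. Moreover, for every fixed rational $0<\epsilon<1/2$, it is $\exists\mathbb R$-hard to distinguish between strictly positive models that

- have an abstraction of size $m$ whose transformations are all split and $\epsilon$-deterministic, and those that
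- have no abstraction of size $m$ at all.

If $G$ has a collider, this holds with $m_v\le2$ for all $v$.

*Proof.* See Appendices B and C. ∎

The second assertion of (b) shows that the hardness is not caused by admitting very noisy transformations. It holds for every class of full-rank transformations that contains the split $\epsilon$-deterministic ones.

The algorithm for (a) never solves (1). It computes discrete invariants of the indecomposable summands of $M$, and reads off from them the list of all attainable sizes.

## 6. Comparison with Existing Approaches

Causal homogeneity is a form of lumpability (Kemeny and Snell, 1960). The use of invariant subspaces to study lumping is well established (Gurvits and Ledoux, 2005), and Theorem 5 adapts that viewpoint to stochastic transformations on a DAG. The later categorical accounts of Englberger and Dhami (2025) and Lorenz and Tull (2026) allow more general changes of graph. Their principal notions of causal abstraction use deterministic maps from micro to macro values. We know of no earlier complexity classification for the stochastic existence problem.

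If one fixes $\alpha_Y$ to be the identity and omits the rank condition, the equation $f=g\alpha_X$ is nonnegative matrix factorization, which is $\exists\mathbb R$-complete (Shitov, 2016). For $|X'|=2$, however, that problem is just a rank test. The hardness in Theorem 4 comes from choosing the two transformations together.

The closest work concerns *quiver Grassmannians*, the varieties of subrepresentations with a given dimension vector. Schofield (1992) determined when they are nonempty for general representations. Kerkmann and Reineke (2014) gave a finite list of inequalities for arbitrary representations of Dynkin quivers. Together with Corollary 6, this essentially yields the Dynkin case of Theorem 8(a). Cerulli Irelli et al. (2018) constructed cell decompositions for indecomposable representations in the Euclidean case. What we add is a determination of the dimension vectors attained over the reals, and a polynomial-time algorithm for every representation of a Euclidean tree.

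In the other direction, every projective variety is a quiver Grassmannian (Reineke, 2013). Ringel (2018) proved this for every wild acyclic quiver over an algebraically closed field. The embedding argument in Appendix C.3 is Ringel's. We supply an explicit rational construction of polynomial size, and control the solutions so that they become nearly deterministic transformations.

## 7. Discussion

We have studied two ways of extending the homogeneity theorem to stochastic transformations. With a prescribed partition and a noise bound, no efficient extension exists even for one arrow, unless $\mathrm P=\exists\mathbb R$. With prescribed sizes and full rank, under the same assumption, an efficient extension exists exactly for tame DAGs.

The source of the difficulty in the second setting is worth noting. Each arrow, taken alone, is governed by one rank inequality. But the effects of a common cause must all be explained by the *same* summary of that cause. Four such demands can be reconciled by an eigenvalue computation, whereas five can encode any system of polynomial equations.

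Our results concern exact commutativity, and the exponent in Theorem 8(a) depends on the fixed graph. We leave open the complexity of approximate abstraction, and whether one polynomial bound serves all tame DAGs.

## Appendix A. Proof of Theorem 4

The conditions are polynomial equations and inequalities in the unknown entries, so the problem is in $\exists\mathbb R$. For hardness, let $B$ be an instance of Lemma 3. We first make $\alpha_Y$ encode a matrix $S\in B$, and then use the binary macro cause to force $S$ to have rank one.

### A.1. The effect

Let $Y'=\{*\}\cup\mathbb Z/(k+1)$, with unit vectors $\mathbf e_*$ and $\mathbf e_j$. Below, $j$ ranges over $\mathbb Z/(k+1)$ and $c$ over $\{1,\dots,k\}^2$. The set $Y$ has one value $z_j$ in each cell $j$, and the values
$$z_*,\quad y_j,\quad y_{c,j},\quad \bar y_{c,j}$$
in the cell $*$. We identify these values with the unit vectors of $\mathbb R^Y$.

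Put $\theta=\epsilon/(1-\epsilon)\in(0,1)$. Suppose that $\alpha$ is $\epsilon$-deterministic over $\tau_Y$ and annihilates the vectors

1. $y_j-(1-\theta)z_*-\theta z_j$,
2. $y_{c,j}+\bar y_{c,j}-y_j-y_{j+1}$,
3. $\sum_j(y_{c,j}-y_j)$.

The $*$-coordinate of the first condition gives
$$1-\epsilon\le\alpha(*\mid y_j)=(1-\theta)\alpha(*\mid z_*)+\theta\alpha(*\mid z_j)\le(1-\theta)+\theta\epsilon=1-\epsilon .$$
Equality holds throughout, so
$$\alpha z_*=\mathbf e_*,\qquad \alpha z_j=(1-\epsilon)\mathbf e_j+\epsilon\mathbf e_*,\qquad \alpha y_j=(1-\epsilon)\mathbf e_*+\epsilon\mathbf e_j .$$

By the second condition, $\alpha y_{c,j}$ and $\alpha\bar y_{c,j}$ each have mass exactly $1-\epsilon$ on $*$, and the rest on $\{j,j+1\}$. Hence
$$\alpha(y_{c,j}-y_j)=\epsilon\, t_{c,j}(\mathbf e_{j+1}-\mathbf e_j),\qquad t_{c,j}\in[0,1].$$
The third condition says that $t_{c,j-1}=t_{c,j}$ for all $j$. Call the common value $S_c$. Conversely, these formulas define such an $\alpha$ for every $S\in[0,1]^{k\times k}$.

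For $1\le a,b\le k$, put
$$v_{c,a}=\sum_{j=0}^{a-1}(y_{c,j}-y_j),\qquad w_b=\sum_{a=1}^k v_{(a,b),a}.$$
The sums telescope under $\alpha$, giving
$$\alpha v_{c,a}=\epsilon S_c(\mathbf e_a-\mathbf e_0),\qquad \alpha w_b=\epsilon\sum_{a=1}^kS_{ab}(\mathbf e_a-\mathbf e_0). \tag{3}$$

Compute rational linear equations defining $\{S\in B:S_{11}=1\}$. By (3), an equation $\sum_c\gamma_cS_c=\gamma$ holds exactly when $\alpha$ annihilates

4. $\sum_c\gamma_cv_{c,1}-\gamma(y_1-y_0)$.

Let $\mathcal K$ be the list of all vectors of types 1–4. We have shown that the $\epsilon$-deterministic $\alpha$ annihilating $\mathcal K$ correspond to the matrices $S\in B\cap[0,1]^{k\times k}$ with $S_{11}=1$.

### A.2. The cause

Let $X'=\{0,1\}$. The set $X$ has one value for each entry in the following lists of vectors:

- cell $0$: the vectors $0$, $\epsilon w_1$, $w_2,\dots,w_k$, and $\pm w$ for $w\in\mathcal K$;
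- cell $1$: the vectors $w_1$ and $(1-\epsilon)w_1$.

Each of these vectors has coordinate sum zero. Let the column of $f$ at the value $w$ be $\pi+\eta w$, where $\pi$ is the uniform distribution on $Y$. A rational $\eta>0$ of polynomial length makes $f$ strictly positive. The whole construction takes polynomial time.

Suppose that $B$ is a Yes instance with vector $u$. Let $\alpha_Y=\alpha$ correspond to $S=uu^T$, so that $\alpha w_b=u_b\,\alpha w_1$ by (3). Then every value $w$ of $X$ satisfies $\alpha w=\lambda(w)\,\alpha w_1$. Here $\lambda(w)$ is $0$, $\epsilon$ or some $u_b\le\epsilon$ in cell $0$, and is $1$ or $1-\epsilon$ in cell $1$. Set $\alpha_X(1\mid w)=\lambda(w)$, and give $g$ the columns $\alpha\pi$ and $\alpha(\pi+\eta w_1)$. This is a solution.

Conversely, suppose that a solution is given. Write $\alpha=\alpha_Y$ and $\lambda(w)=\alpha_X(1\mid w)$, and put $D=g(\cdot\mid1)-g(\cdot\mid0)$. Subtracting the column at $0$ from the column at $w$ in $\alpha f=g\alpha_X$ gives
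$$\eta\,\alpha w=(\lambda(w)-\lambda(0))D. \tag{4}$$

If $D=0$, then $\alpha$ annihilates both $\mathcal K$ and $w_1$. This contradicts (3), since $S_{11}=1$. So $D\neq0$, and (4) yields
$$1-2\epsilon\le\lambda((1-\epsilon)w_1)-\lambda(\epsilon w_1)=(1-2\epsilon)\bigl(\lambda(w_1)-\lambda(0)\bigr).$$
As $\lambda$ takes values in $[0,1]$, it follows that $\lambda(0)=0$.

For $w\in\mathcal K$, (4) now gives $\lambda(w)+\lambda(-w)=0$. Both terms therefore vanish, and $\alpha w=0$. Thus $\alpha$ corresponds to a matrix $S\in B$ with $S_{11}=1$. By (4), all $\alpha w_b$ are multiples of $D$, so $S$ has rank one by (3). Hence $B$ is not a No instance. ∎

## Appendix B. Proof of Theorem 8(a)

The components of $G$ can be treated separately, so let $Q$ be a fixed orientation of a Dynkin or Euclidean tree. For a real representation $M$, let $\Sigma(M)$ be the set of dimension vectors of its real subrepresentations. By Corollary 6, it suffices to compute $\Sigma(M)$ in polynomial time from rational matrices for $M$.

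### B.1. Facts about representations

We write $\hom$ and $\operatorname{ext}$ for the dimensions of $\operatorname{Hom}$ and $\operatorname{Ext}^1$, and $\mathbf{dim}$ for the dimension vector. The Euler form
$$\langle a,b\rangle=\sum_va_vb_v-\sum_{v\to w}a_vb_w$$
satisfies $\langle\mathbf{dim}\,A,\mathbf{dim}\,C\rangle=\hom(A,C)-\operatorname{ext}(A,C)$. Since $\operatorname{Ext}^2=0$, the vanishing of $\operatorname{ext}(A,C)$ passes to subrepresentations of $A$ and quotients of $C$.

For a Euclidean tree, the radical of the symmetrized Euler form is generated by a primitive positive integer vector $\delta$. The number $\langle\delta,e\rangle$ is the *defect* of $e$.

We use the classification of representations in the following form (Gabriel, 1972; Dlab and Ringel, 1976; Ringel, 1984). Statements (T1) and (T2) are over $\mathbb C$.

**(T1)** Every representation is a direct sum of a preprojective, a regular and a preinjective one. In the Dynkin case all count as preprojective. In the Euclidean case, indecomposables of the three kinds have negative, zero and positive defect, respectively. Moreover:

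- Indecomposable preprojectives and preinjectives have no self-extensions, are determined by their dimension vectors, and are defined over $\mathbb Q$.
- Subrepresentations of preprojectives are preprojective, and quotients of preinjectives are preinjective. Subrepresentations of regular representations have no preinjective summand.
- If $P$ is preprojective and $R$ is regular, then $\hom(R,P)=\operatorname{ext}(P,R)=0$.

**(T2)** Kernels, images and cokernels of maps between regular representations are regular. The regular indecomposables fall into *tubes*, with no maps or extensions between different tubes. Moreover:

- The regular subrepresentations of a regular indecomposable $V$ form a chain $0=V[0]\subset\dots\subset V[l]=V$. Its successive quotients run through the simple regular objects of the tube in a fixed cyclic order.
- All but three tubes are *homogeneous*: they have one simple regular object, of dimension vector $\delta$. All objects of the other three tubes are defined over $\mathbb Q$.

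**(T3)** If $N$ is a real indecomposable, then its complexification $N_{\mathbb C}$ is either indecomposable, or of the form $V\oplus\bar V$ with conjugate indecomposables $V,\bar V$ in distinct homogeneous tubes.

Let $\Gamma(d)$ be the set of $e$ such that *every* complex representation of dimension vector $d$ has a subrepresentation of dimension vector $e$. Schofield (1992, Theorems 3.3 and 5.4) proved that, for $0\le e\le d$, each of the following is equivalent to $e\in\Gamma(d)$.

**(S1)** There are representations $A,C$ of dimension vectors $e,d-e$ with $\operatorname{ext}(A,C)=0$.

**(S2)** $\langle e',d-e\rangle\ge0$ for all $e'\in\Gamma(e)$.

We also need two standard observations. First,
$$\Sigma(M\oplus M')=\Sigma(M)+\Sigma(M'). \tag{5}$$
One inclusion follows by taking direct sums. For the other, a subrepresentation $U$ has the same dimension vector as the direct sum of $U\cap M$ and the projection of $U$ to $M'$.

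Second, let $U$ and $N$ be real. If $U_{\mathbb C}$ embeds in $N_{\mathbb C}$, then $U$ embeds in $N$. Indeed, a suitable product of minors is a nonzero polynomial on $\operatorname{Hom}(U,N)\otimes\mathbb C$, so it is nonzero at a real point. The same argument applies to surjections. We refer to this as *descent*.

### B.2. Subrepresentations of a real indecomposable

**Lemma 9.** Let $N$ be a real indecomposable with dimension vector $d$.

(i) If $N_{\mathbb C}$ is preprojective or preinjective, then $\Sigma(N)=\Gamma(d)$.

(ii) If $N_{\mathbb C}=V$ is a regular indecomposable and $r_j=\mathbf{dim}\,V[j]$, then
$$\Sigma(N)=\bigcup_j\bigl(r_j+\Gamma(d-r_j)\bigr).$$

(iii) If $N_{\mathbb C}=V\oplus\bar V$ as in (T3), then
$$\Sigma(N)=\Gamma(d)\setminus\{\delta,3\delta,5\delta,\dots\}.$$

*Proof.* (i) Since $N_{\mathbb C}$ has no self-extensions, $\operatorname{ext}(U,N_{\mathbb C}/U)=0$ for every complex subrepresentation $U$. By (S1), the dimension vectors of these $U$ form exactly $\Gamma(d)$. Either $U$ is preprojective or $N_{\mathbb C}/U$ is preinjective. So one of them is isomorphic to a representation defined over $\mathbb Q$, and descent gives $\mathbf{dim}\,U\in\Sigma(N)$.

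(ii) Every complex subrepresentation has the form $U=P\oplus V[j]$ with $P$ preprojective. Then $P$ embeds in the regular representation $V/V[j]$ with quotient $V/U$. From $\operatorname{ext}(P,V/V[j])=0$ we get $\operatorname{ext}(P,V/U)=0$, so $\mathbf{dim}\,P\in\Gamma(d-r_j)$. Conversely, every vector in the union is attained over $\mathbb C$ by the preimage of a subrepresentation of some $V/V[j]$.

Now $V[j]$ is the only regular subrepresentation of its dimension, so it is stable under conjugation. Hence $P\oplus V[j]$ has a real form, and descent applies.

(iii) Write $d=2l\delta$. The regular subrepresentations of $N_{\mathbb C}$ are the finitely many
$$R=V[i]\oplus\bar V[j],\qquad 0\le i,j\le l.$$
Every subrepresentation has the form $P\oplus R$ with $P$ preprojective.

Consider first vectors $e$ of defect zero. Then $P=0$ and $e=(i+j)\delta$. Since $R$ is stable under conjugation exactly when $i=j$, the vectors of defect zero in $\Sigma(N)$ are $0,2\delta,\dots,2l\delta$. Those in $\Gamma(d)$ are attained in $N_{\mathbb C}$, so they are among $0,\delta,\dots,2l\delta$. All of these belong to $\Gamma(d)$ by (S1), with $A$ and $C$ taken from different homogeneous tubes. This proves the formula in defect zero.

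Now suppose that $e$ has nonzero defect and is attained in $N_{\mathbb C}$. We claim that it is attained by a preprojective subrepresentation.

The variety of subrepresentations of dimension vector $e$ lies in a product of Grassmannians of dimension $\sum_ve_v(d_v-e_v)$. It is locally cut out by $\sum_{v\to w}e_v(d_w-e_w)$ equations. Being nonempty, it has dimension at least $\langle e,d-e\rangle$.

Only finitely many isomorphism types $U=P\oplus R$ occur in this variety. The points of type $U$ are the images of the injective maps $U\to N_{\mathbb C}$, and two such maps have the same image exactly when they differ by an automorphism of $U$. So these points form a constructible set of dimension $\hom(U,N_{\mathbb C})-\hom(U,U)$ (compare Kerkmann and Reineke, 2014, Section 5). For some $U$, therefore,
$$\hom(U,N_{\mathbb C})-\hom(U,U)\ge\langle e,d\rangle-\langle e,e\rangle .$$
Equivalently,
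$$\operatorname{ext}(U,N_{\mathbb C})\ge\operatorname{ext}(U,U). \tag{6}$$

A map $V[i]\to V$ has a regular image of dimension vector at most $i\delta$, so the image lies in $V[i]$. The same holds for $\bar V[j]$, and hence $\hom(R,N_{\mathbb C})=\hom(R,R)$. Since $\langle\delta,\delta\rangle=0$, we obtain
$$\operatorname{ext}(U,N_{\mathbb C})=\operatorname{ext}(R,N_{\mathbb C})=\hom(R,N_{\mathbb C})=\hom(R,R)=\operatorname{ext}(R,R).$$
Thus (6) forces $\operatorname{ext}(R,P)=0$. On the other hand,
$$\operatorname{ext}(R,P)=-(i+j)\langle\delta,\mathbf{dim}\,P\rangle ,$$
and $\langle\delta,\mathbf{dim}\,P\rangle=\langle\delta,e\rangle\ne0$. So $i=j=0$, which proves the claim.

For this preprojective subrepresentation $P$, descent gives $e\in\Sigma(N)$. Also $\operatorname{ext}(P,N_{\mathbb C}/P)=0$, so $e\in\Gamma(d)$. Every vector of $\Sigma(N)$ or $\Gamma(d)$ is attained in $N_{\mathbb C}$, so the two sets agree in nonzero defect. ∎

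### B.3. The algorithm

Let $M$ be given over $\mathbb Q$, with total dimension $n$. There are at most $(n+1)^{|Q|}$ dimension vectors below $\mathbf{dim}\,M$, where $|Q|$ is the number of vertices. Since $d\in\Gamma(d)$, (S2) computes all the sets $\Gamma(d)$ in this range by induction on $d$, in polynomial time.

It remains to find the data required by Lemma 9 for the real summands of $M$. Compute the algebra $\mathcal A=\operatorname{End}_{\mathbb Q}(M)$ by linear algebra. For a finite-dimensional $\mathbb Q$-algebra, the radical and the simple ideals of the semisimple quotient can be computed in deterministic polynomial time (Friedl and Rónyai, 1985). For each simple ideal $\mathcal C$, compute its center $K$, and define $\kappa$ and $\mu$ by
$$\kappa=[K:\mathbb Q],\qquad\dim_{\mathbb Q}\mathcal C=\kappa\mu^2 .$$

The semisimple quotient of $\mathcal A\otimes\mathbb C=\operatorname{End}(M_{\mathbb C})$ has one matrix factor for each isomorphism class of indecomposable summands of $M_{\mathbb C}$. The size of the factor is the multiplicity of the class. So $\mathcal C$ accounts for $\kappa$ classes, each of multiplicity $\mu$, indexed by the embeddings $K\to\mathbb C$.

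Automorphisms of $\mathbb C$ permute these classes as they permute the embeddings, and hence transitively. Consequently their representatives $V$ all have the same dimension vector, and the same value of $\hom(E_{\mathbb C},V)$ for any rational representation $E$.

Choose $a\in\mathcal A$ lifting the identity of $\mathcal C$. Over $\mathbb C$, it differs from a projection onto the summands in these classes by an element of the radical. Such an element has trace zero on every module. Therefore
$$\operatorname{tr}(a\mid M_v)=\kappa\mu\dim V_v,\qquad \operatorname{tr}\bigl(a\mid\operatorname{Hom}(E,M)\bigr)=\kappa\mu\hom(E_{\mathbb C},V).$$
The left sides are computed by rational linear algebra.

The first formula gives $\mathbf{dim}\,V$, and thus the defect in the Euclidean case. If $V$ is regular, apply the second to the fixed finite list of simple regular objects $E$ in the non-homogeneous tubes. We have $\hom(E_{\mathbb C},V)\ne0$ exactly when $E_{\mathbb C}\cong V[1]$. If no $E$ passes this test, $V$ lies in a homogeneous tube. In either case, (T2) determines all the vectors $r_j$.

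Finally, compute the number $r$ of real embeddings of $K$, which is the signature of its trace form. Exactly $r$ of the classes are fixed by conjugation. By (T3), $\mathcal C$ contributes

- $r\mu$ real summands of type (i) or (ii), with the data of $V$;
- $(\kappa-r)\mu/2$ real summands of type (iii), with dimension vector $2\,\mathbf{dim}\,V$.

Lemma 9 gives $\Sigma$ for each of the at most $n$ real summands. Adding these sets one at a time by (5) gives $\Sigma(M)$ in polynomial time. ∎

## Appendix C. Proof of Theorem 8(b)

Full row rank can be expressed by the existence of a right inverse, so $\mathrm{Abs}(G)$ is in $\exists\mathbb R$. For hardness, let $B$ be an instance of Lemma 3.

### C.1. From linear maps to causal models

Given integers $d_v\ge0$, put $X_v=\{0,\dots,d_v\}$. Identify $\mathbb R^{d_v}$, with standard basis $b_i$, with the functions on $X_v$ that vanish at $0$. Suppose that we are given rational linear maps $L_v$ from $\mathbb R^{d_v}$ to the functions on $\prod_{p\in\mathrm{PA}(v)}X_p$. Define
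$$f_v(i\mid x)=\frac1{d_v+1}+\eta L_v(b_i)(x)\qquad(1\le i\le d_v),$$
and assign the remaining probability to $0$. A rational $\eta>0$ of polynomial length makes all entries positive.

For $h\in\mathbb R^{d_v}$, the function $hf_v$ equals $\eta L_v(h)$ plus a constant. Every subspace containing $\mathbf 1$ is uniquely of the form $\mathbb R\mathbf 1\oplus U_v$ with $U_v\subseteq\mathbb R^{d_v}$. By Theorem 5, an abstraction of size $(e_v+1)$ therefore exists exactly when there are subspaces $U_v$ of dimensions $e_v$ with
$$L_v(U_v)\subseteq\bigotimes_{p\in\mathrm{PA}(v)}(\mathbb R\mathbf 1\oplus U_p)\qquad\text{for all }v. \tag{7}$$
If $G$ has no collider and the $L_v$ are the maps of a representation, with $L_v=0$ for parentless $v$, then (7) says that $U$ is a subrepresentation.

Call a subspace of $\mathbb R^d$ *$\epsilon$-aligned* if it is the row space of a matrix $[I\mid T]$, where $T\ge0$ has all row and column sums at most $\epsilon$.

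**Lemma 10.** If (7) has a solution consisting of $\epsilon$-aligned subspaces, then there is an abstraction of size $(e_v+1)$ with split, $\epsilon$-deterministic transformations.

*Proof.* Let $h_1,\dots,h_{e_v}$ be the rows of $[I\mid T]$, and put $h_0=\mathbf 1-\sum_{i\ge1}h_i$. These are the rows of a stochastic matrix $\alpha_v$ with row space $\mathbb R\mathbf 1\oplus U_v$. Its columns $0,\dots,e_v$ form the identity, and every other column has mass at least $1-\epsilon$ on $0$. So $\alpha_v$ is $\epsilon$-deterministic and has a deterministic right inverse $\sigma_v$.

By (7), we have $\alpha_vf_v=g_v\bigotimes_p\alpha_p$ for some real matrix $g_v$. Then $g_v=\alpha_vf_v\bigotimes_p\sigma_p$, which is stochastic. ∎

As coordinates on $B$, choose matrix entries that form a basis of its dual space, with the $(1,1)$ entry first. In the Yes case, the other entries of $uu^T$ have sum at most $(1+\epsilon/3)^2-1\le\epsilon$. Thus both $\mathbb Ru\subseteq\mathbb R^k$ and $\mathbb Ruu^T\subseteq B$ are $\epsilon$-aligned.

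### C.2. Graphs with a collider

Let $y$ have distinct parents $p$ and $q$. Put $d_p=d_q=k$ and $\mathbb R^{d_y}=B$, with $e_p=e_q=e_y=1$. For all other variables put $d_v=e_v=0$. Let $L_y$ be the inclusion $B\subseteq\mathbb R^k\otimes\mathbb R^k$, and let all other $L_v$ be zero.

The only nontrivial condition in (7) is
$$U_y\subseteq\bigl((\mathbb R\mathbf 1\oplus U_p)\otimes(\mathbb R\mathbf 1\oplus U_q)\bigr)\cap(\mathbb R^k\otimes\mathbb R^k)=U_p\otimes U_q .$$
It forces the line $U_y\subseteq B$ to be spanned by a rank-one matrix, which is impossible in the No case. In the Yes case, take $U_p=U_q=\mathbb Ru$ and $U_y=\mathbb Ruu^T$, and apply Lemma 10.

### C.3. Graphs without a collider

Let $Q$ be $G$ with its arrows reversed. Some component is a tree that is neither Dynkin nor Euclidean. Every non-Dynkin tree contains a Euclidean subtree, so this component properly contains one, say $Q'$. Choose a vertex $\omega\notin Q'$ adjacent to a vertex $p\in Q'$. As the component is a tree, this is the only edge between $\omega$ and $Q'$.

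We first treat the orientation $\omega\to p$, allowing any orientation of $Q'$. Write $\chi_v$ for the unit dimension vector at $v$.

**Lemma 11.** In time polynomial in $k$, one can construct a rational representation $Z$ of $Q'$ that has only scalar endomorphisms and whose dimension vector $z$ satisfies $\langle z,z\rangle=1$ and $z_p\ge k$.

*Proof.* Each Euclidean tree has a leaf $o$ with $\delta_o=1$, whose neighbor $q$ has $\delta_q=2$. The vector $\delta-\chi_o$ has Euler square $1$ and is supported on the Dynkin tree $Q'\setminus o$. By Gabriel's theorem, it is the dimension vector of a rational representation $H$ of that tree with only scalar endomorphisms. This $H$ does not depend on $k$.

Let $\mathcal P_k$ be the space of polynomials in $t$ of degree less than $k$. Put $Z=H\otimes\mathcal P_k$ away from $o$, so that $Z_q=\mathcal P_k\oplus\mathcal P_k$, and put $Z_o=\mathcal P_{k+1}$. If the remaining arrow is $q\to o$, assign to it the map
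$$(a,b)\mapsto a+tb.$$
If it is $o\to q$, assign the transposed matrix.

An endomorphism of $Z$ has the form $1\otimes A$ away from $o$, together with a map $C$ at $o$. For the arrow $q\to o$, it satisfies $C(a)=A(a)$ and $C(ta)=tA(a)$ for $a\in\mathcal P_k$. So $C(t^j)=t^jC(1)$ for $j\le k$. As $C(t^k)$ has degree at most $k$, the polynomial $C(1)$ is constant, and the endomorphism is scalar. Transposing the equations handles the other orientation.

Finally, $z=k\delta+\chi_o$, which gives $\langle z,z\rangle=1$ and $z_p\ge k$. ∎

We now work over $\mathbb R$ and follow Ringel (2018, Lemma 1). Let $W\subseteq Z\otimes\mathbb R^k$ be a subrepresentation of dimension vector $z$. Then $\hom(Z,W)\ge\langle z,z\rangle=1$. Since $Z$ has only scalar endomorphisms, every nonzero map $Z\to Z\otimes\mathbb R^k$ has the form $a\mapsto a\otimes u'$ with $u'\ne0$. Comparing dimensions gives $W=Z\otimes u'$.

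Identify $\mathbb R^k$ with the span of the first $k$ coordinates of $Z_p$. Define a representation $M$ of $Q$ to be $Z\otimes\mathbb R^k$ on $Q'$, to be $B$ at $\omega$, and to be zero elsewhere. To the arrow $\omega\to p$, assign the inclusion
$$B\subseteq\mathbb R^k\otimes\mathbb R^k\subseteq Z_p\otimes\mathbb R^k .$$

Let $e=z+\chi_\omega$. A subrepresentation of dimension vector $e$ consists of some $Z\otimes u'$ and a line in $B\cap(Z_p\otimes u')$. Such a line is spanned by a rank-one matrix, so none exists in the No case.

In the Yes case, $Z\otimes u$ and $\mathbb Ruu^T$ form such a subrepresentation. It is $\epsilon$-aligned at every vertex, because $Z_v\otimes u$ is the row space of
$$[I\mid u_2I\mid\dots\mid u_kI].$$
The construction of C.1 and Lemma 10 complete the reduction.

It remains to treat the orientation $p\to\omega$. Carry out the construction on the opposite quiver, and transpose all maps to obtain a representation $M^*$ of $Q$. Taking annihilators matches the subrepresentations of $M$ of dimension vector $e$ with those of $M^*$ of dimension vector $\mathbf{dim}\,M-e$.

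The annihilator of the row space of $[I\mid T]$ is the row space of $[-T^T\mid I]$. Negating the first block of coordinates and exchanging the two blocks turns this into $[I\mid T^T]$, which is again $\epsilon$-aligned. This change of coordinates depends only on $e$ and $\mathbf{dim}\,M$, so the reduction can perform it. The construction of C.1 and Lemma 10 then apply to $M^*$. ∎
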